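# Orthogonal Equivalence of Tensors with Bounded Singular Value Multiplicity, with an Application to Latent Variable Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value decompositions of the flattenings fix the coordinate frames of a tensor only up to rotations among tied singular values. We show that ties of bounded size can always be resolved efficiently. For every fixed $m$, we give a deterministic algorithm that decides whether two tensors are orthogonally (or unitarily) equivalent, and finds an equivalence, whenever the nonzero singular values have multiplicity at most $m$ in all but two modes. For tensors of degree three, this is a condition on a single flattening. The algorithm uses polynomially many operations in exact arithmetic and assumes neither genericity nor decomposability. The same method decides local unitary equivalence of matrix product states of bounded local dimension, in time polynomial in the length and the bond dimension. Both results follow from a polynomial-time solution of the orbit problem for closed subgroups of $U(m)^n$. We apply it to identify linear latent variable models with dependent components.

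## 1. Introduction

Deciding whether two tensors differ only by orthogonal changes of coordinates is the multilinear version of comparing the singular values of two matrices. The problem occurs in moment methods, where whitening leaves an unknown rotation. In quantum information it is called local unitary equivalence, and in complexity theory it is called orthogonal or unitary tensor isomorphism. In general it is at least as hard as graph isomorphism [4].

The standard approach computes singular value decompositions (SVDs) of flattenings [6]. Király [9] uses them to recover the frames of an orthogonally decomposable tensor, and from these the parameters of a mixture model. For general tensors, they give normal forms for generic inputs [10, 14] and, in recent work of Chizewer, Everett, Mithal and Qiao [5], polynomial-time isomorphism tests for random inputs. When all singular values are simple, only signs or phases remain to be found, and orbit problems for tori are tractable [3]. Kraus [10] also gives a criterion for degenerate qubit states, and [16] treats translation-invariant matrix product states. To our knowledge, no polynomial worst-case bound was known once singular values are allowed to come in pairs.

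For graphs, the corresponding question was settled by Babai, Grigoryev and Mount [1]: isomorphism is decidable in polynomial time if the eigenvalue multiplicities are bounded. There, the vertices project to a finite set in each eigenspace, so only finite groups occur. A tensor has no vertices. Its ties leave a non-abelian Lie group whose dimension grows with the input, and its symmetries can have exponentially large order on a single two-dimensional singular space.

We prove the analogue of their theorem for tensors. Equivalence is decidable in polynomial time if all but two modes have bounded multiplicity (Theorem 4). Allowing a third exceptional mode would include the unrestricted problem. If all modes have bounded multiplicity, the tensors may be given succinctly as tensor trains, and we compute the full symmetry group (Theorem 3). Both results come from an algorithm for the orbit problem of closed subgroups of $U(m)^n$ in representations of arbitrary dimension (Theorem 2).

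The recursion follows Luks's divide-and-conquer method for finite groups [11, 12], and generators are handled by sifting [7, 18]. Two structural results make this possible for Lie groups. First, an irreducible representation either splits over a subgroup of bounded index or stays irreducible under the semisimple part (Theorem 1). Second, repeated flattening turns a constraint on many simple factors into a nontrivial constraint on at most two (Proposition 2.7). As in [9], the SVD is an exact black box. Running times count arithmetic operations, not bit operations; the model is specified in Section 4.1.

## 2. Theoretical Background

Throughout, $m$ is fixed and *bounded* means bounded in terms of $m$ alone. The letter $C$ denotes bounded constants.

### 2.1. Tensors

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. An *isometry* is an orthogonal or a unitary matrix, respectively.

**Definition 2.1.** Tensors $T,T'\in\mathbb F^{n_1\times\dots\times n_d}$ of degree $d$ are *equivalent* if $(Q_1\otimes\dots\otimes Q_d)T=T'$ for some isometries $Q_k$.

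**Definition 2.2.** Let $T_{(k)}$ be the flattening of $T$ with rows indexed by mode $k$ and columns by the other modes. The *multiplicity* of mode $k$ is the largest multiplicity of a nonzero singular value of $T_{(k)}$.

**Lemma 2.3.** *Suppose mode $k$ of $T$ has multiplicity at most $m$. From the SVDs of $T_{(k)}$ and $T'_{(k)}$, one either certifies inequivalence or reduces to the case where $Q_k$ is block diagonal, with prescribed blocks of size at most $m$.*

*Proof.* An equivalence satisfies $Q_kT_{(k)}T_{(k)}^*Q_k^*=T'_{(k)}T_{(k)}'^*$, so the singular values must agree. Write both tensors in their left singular bases. Then $Q_k$ commutes with the common diagonal Gram matrix. Both tensors vanish on the coordinates belonging to its kernel, so that block of $Q_k$ is arbitrary and can be discarded. ∎

**Definition 2.4.** A *tensor train* [15], or matrix product state, is a presentation
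$$T_{i_1\dots i_d}=A^{(1)}_{i_1}A^{(2)}_{i_2}\cdots A^{(d)}_{i_d},$$
where the first factors are row vectors, the last are column vectors, and the others are matrices. The largest matrix size is the *bond dimension*.

Inner products of trains and the Gram matrices $T_{(k)}T_{(k)}^*$ can be computed by contraction, in time polynomial in the size of the presentation. Thus Lemma 2.3 also applies to trains.

### 2.2. Block Groups

A *block group* is a closed subgroup $H$ of $U(m_1)\times\dots\times U(m_n)$ with all $m_i\le m$. We write $h_i$ for the $i$-th block of $h\in H$, and $H^0$ for the identity component. The Lie algebra $\mathfrak h$ is the direct sum of its center and the semisimple algebra $\mathfrak s=[\mathfrak h,\mathfrak h]$, which is the Lie algebra of $S=[H^0,H^0]$. Representations are complex and unitary. We use the following standard facts.

- Every simple ideal of $\mathfrak s$ injects into some block, so it has dimension at most $m^2$. Only finitely many isomorphism types occur.
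- An irreducible representation of $\mathfrak s$ is a tensor product of irreducible representations of its simple ideals. If it has dimension $r$, at most $\log_2 r$ of these ideals act nontrivially.
- By Weyl's dimension formula, the irreducible representation $R_\lambda$ of such an ideal with highest weight $\lambda$ satisfies
$$|\lambda|\le C\dim R_\lambda,\qquad \dim R_\lambda\le \big(C(1+|\lambda|)\big)^{m^2}.\tag{1}$$

Jordan's theorem [8] states that a finite subgroup of $U(m)$ has an abelian subgroup of bounded index. We need its standard extension to closed subgroups.

**Lemma 2.5.** *There is $j=j(m)$ with the following property. Every closed $P\subseteq U(m)$ has a closed abelian subgroup $A$ that commutes with $S_P=[P^0,P^0]$ and satisfies $[P:S_PA]\le j$.*

*Proof.* The elements acting on $S_P$ by inner automorphisms form a subgroup of bounded index. It equals $S_PK$, where $K$ is the centralizer of $S_P$ in $P$. The group $K^0$ is a torus. Let $K_1\subseteq K$ be the subgroup preserving each weight space of $K^0$ in $\mathbb C^m$. Its index is at most $m!$.

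Let $Z\supseteq K^0$ be the torus of all unitaries that are scalar on each weight space. It commutes with $K_1$ and is the identity component of $K_1Z$. The elements of $K_1Z$ with determinant one on each weight space therefore form a finite group $F$, and $K_1Z=FZ$. Choose an abelian $F_1\subseteq F$ of bounded index and put $A=K_1\cap F_1Z$. ∎

**Lemma 2.6.** *Let $L$ be a compact connected semisimple group with Lie algebra $\mathfrak a$ of dimension at most $2m^2$, and let $P$ be a proper closed subgroup. Then $\mathfrak a$ has a linear subspace $\mathfrak w$ that is not an ideal and whose orbit under $\operatorname{Ad}P$ has at most $j(2m^2)$ elements.*

*Proof.* Let $\mathfrak p$ be the Lie algebra of $P$. The subspace $[\mathfrak p,\mathfrak p]\ne\mathfrak a$ is $P$-invariant, and we take it if it is not an ideal. Otherwise its complementary ideal is nonzero, $P$-invariant, and fixed pointwise by $[P^0,P^0]$. Apply Lemma 2.5 to $\operatorname{Ad}P$. The resulting abelian group has an invariant real subspace $\mathfrak w$ of dimension one or two in that complementary ideal. Its $P$-orbit has the required size. It is not an ideal, since nonzero ideals have dimension at least three. ∎

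### 2.3. Irreducible Representations of Block Groups

A block group can have exponentially many components. The next theorem shows that, whenever they are needed for irreducibility, a subgroup of bounded index already detects this.

**Theorem 1.** *There is $c=c(m)$ such that every irreducible representation $\pi$ of a block group $H$ satisfies one of the following:*

1. *$\pi$ is reducible on an open normal subgroup of index at most $c$;*
2. *$\pi$ is irreducible under $\mathfrak s$.*

*Proof.* Let $R$ be the representation space. Apply Lemma 2.5 to the projection of $H$ to block $i$. This gives an abelian group $A_i$ commuting with the projection $S_i$ of $S$, such that
$$H^{(i)}=\{h\in H:h_i\in S_iA_i\}$$
has index at most $j$ in $H$. Put $e=j!$ and $c=(je^2)!$. The normal core of a subgroup of index at most $je^2$ has index at most $c$. We may therefore assume that every open subgroup of index at most $je^2$ acts irreducibly, and must deduce the second alternative.

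*The restriction to $\mathfrak s$ is isotypic.* Let $\mathfrak a$ be a simple ideal of $\mathfrak s$, and choose a block $i$ on which it is nonzero. Distinct simple ideals that are nonzero on this block project to distinct simple ideals. As $H^{(i)}$ acts on $S_i$ by inner automorphisms, it normalizes $\mathfrak a$ and acts on it by inner automorphisms. It therefore preserves each $\mathfrak a$-isotypic component of $R$, so there is only one.

This holds for every $\mathfrak a$. Hence $R=R_0\otimes M$, where $\mathfrak s$ acts irreducibly on $R_0$ and trivially on $M$. Conjugation on the commutant $1\otimes\operatorname{End}M$ gives a homomorphism $q:H\to PU(M)$ with $q(S)=1$. Suppose that $\dim M>1$. Then $q$ is nontrivial, because $\pi$ is irreducible.

*Some nonidentity element of $q(H)$ has at most $j$ conjugates.* Consider the normal subgroups $N_k=\{h\in H:h_1=\dots=h_k=1\}$, with $N_0=H$. Choose $k$ with $q(N_{k-1})\ne1$ and $q(N_k)=1$. For $y\in N_{k-1}$, the value $q(y)$ depends only on $y_k$.

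Let $y\in N_{k-1}\cap H^{(k)}$ and $h\in H^{(k)}$. Write $h=sh'$ with $s\in S$ and $h'_k\in A_k$. Since $h'_k$ commutes with $y_k$ and $q(s)=1$, the elements $q(h)$ and $q(y)$ commute. So $q(y)$ has at most $j$ conjugates. If all such $q(y)$ are trivial, then the normal subgroup $q(N_{k-1})$ has at most $j$ elements, and any of its nonidentity elements will do.

Fix $y$ such that $q(y)\neq1$ has at most $j$ conjugates. Let $K\subseteq H$ be the preimage of its centralizer, so $[H:K]\le j$. Choose lifts $u_h\in U(M)$ of the elements $q(h)$. There is a continuous character $\theta$ of $K$ with
$$u_hu_yu_h^{-1}=\theta(h)u_y .$$

*The character $\theta$ has bounded order.* For any $h\in H$, the power $h^e$ lies in every $H^{(i)}$, so it acts on $\mathfrak s$ by an inner automorphism. Write $h^e=s\hat h$ with $s\in S$ and $\hat h$ centralizing $S$. Then $\hat h_i$ lies in the abelian group $Z(S_i)A_i$ for every $i$, so all the elements $\hat h$ commute with each other.

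Moreover, $\pi(\hat h)$ is a scalar multiple of $1\otimes u_h^e$. Thus $u_h^e$ and $u_y^e$ commute, which gives $\theta(h)^{e^2}=1$ for $h\in K$. The kernel of $\theta$ therefore has index at most $je^2$ in $H$. It commutes with the nonscalar operator $1\otimes u_y$, contradicting our assumption. Hence $\dim M=1$. ∎

### 2.4. Reduction to Two Factors by Flattening

The second alternative of Theorem 1 can involve $\log_2 r$ simple factors, where $r=\dim R$. We reduce their number by iterating a familiar fact: a flattening with more rows than columns cannot have a nonzero scalar Gram matrix. In quantum information this is the reason a pure state cannot be maximally mixed on more than half of its parties [17].

**Proposition 2.7.** *Let $H$ be a connected block group with a representation $R$ of dimension $r$, and let $v\in R$ satisfy $\mathfrak sv\ne0$. Then there are a decomposition into ideals $\mathfrak h=\mathfrak a\oplus\mathfrak b$, a representation $W$ of $H$, and an equivariant map $\Psi:R\to W$ such that:*

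1. *$\mathfrak a$ is a sum of one or two simple ideals and acts faithfully on $R$;*
2. *$\mathfrak b$ acts trivially on $W$, while $\mathfrak a\Psi(v)\neq0$;*
3. *$\Psi$ is a composition of $O(\log r)$ orthogonal projections and maps $x\mapsto xx^*$, between spaces of dimension at most $r^C$.*

*Proof.* Project to an irreducible summand on which $\mathfrak s$ acts nontrivially and in which $v$ has a nonzero component $\psi$. The center acts on it by scalars. Write the summand as $\bigotimes_{a\in I}R_a$, where $I$ indexes the simple ideals that act nontrivially.

Suppose $|I|\ge3$. Let $J\subset I$ consist of the $\lfloor |I|/2\rfloor+1$ indices with the largest $\dim R_a$. The flattening of $\psi$ along $(J,I\setminus J)$ has strictly more rows than columns. Its Gram matrix
$$\rho\in\operatorname{End}\Big(\bigotimes_{a\in J}R_a\Big)$$
is nonzero and singular, hence nonscalar. Up to a constant, $\rho$ is the orthogonal projection of $\psi\psi^*$ to the associative algebra generated by the ideals in $J$, so it depends equivariantly on $\psi$.

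By Schur's lemma, $\rho$ has a nonzero component in a nontrivial irreducible summand of this algebra. Take that component as the new $\psi$. Only ideals in $J$ act on the new summand. Repeat until one or two ideals remain, and let $\mathfrak a$ be their sum. Finish with the map $\psi\mapsto\psi\psi^*$. A rank-one operator on a nontrivial irreducible representation of $\mathfrak a$ is not invariant. This proves (1) and (2).

For (3), let $k\le\log_2r$ be the initial size of $I$ and let $R_a$ denote the initial factors. After $i$ steps there are $k_i\le 2+k/2^i$ factors. A step is taken only when at least three remain, so $2^i\le2k$. It follows that $ik_i\le3k$.

The factor belonging to $a$ after $i$ steps is a constituent of a tensor product of $2^i$ copies of $R_a$ or its dual. By (1) of Section 2.2, its dimension is at most $(C2^i\dim R_a)^{m^2}$. The product of these dimensions is at most
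$$\big(C^k2^{3k}r\big)^{m^2}\le r^{C'}$$
for a bounded $C'$. Passing to endomorphism spaces only squares this bound. ∎

## 3. Relation to Latent Variable Models

### 3.1. The Estimation Problem

**Generative Model:** We observe $Y=\Lambda X$, where $\Lambda\in\mathbb R^{p\times \ell}$ is unknown and has rank $\ell$. The latent vector $X$ has known moment tensors $\mathbf M_k(X)=\mathbb E[X^{\otimes k}]$ for $2\le k\le s$, with $\mathbf M_2(X)=I$. Its coordinates may be dependent.

**Estimation Task:** Given $\mathbf M_2(Y),\dots,\mathbf M_s(Y)$, determine every $\Lambda$ compatible with these moments, or report that there is none.

The mixture model of [9] with positive weights $w_i$ has this form, with $\mathbf M_3(X)=\sum_i w_i^{-1/2}e_i^{\otimes3}$. In that case the weights can be read from the singular values of the whitened third moment. Here the latent moments need not have any orthogonal decomposition.

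### 3.2. Algebraic Formulation via Orbits

Let $\mathbf M_2(Y)=UDU^\top$ be the reduced SVD. If its rank is not $\ell$, there is no solution. Otherwise the second moment condition says exactly that $\Lambda=UD^{1/2}Q$ with $Q\in O(\ell)$. The remaining conditions are
$$Q^{\otimes k}\,\mathbf M_k(X)=\mathbf M_k\big(D^{-1/2}U^\top Y\big),\qquad k=3,\dots,s.\tag{2}$$
Both (2) and tensor equivalence are instances of the following problem.

**Algebraic Problem:** Given a representation of a compact group $H$ and vectors $v,v'$, decide whether some $h\in H$ satisfies $hv=v'$. If so, find one such $h$ and the stabilizer $H_v$.

We call this *solving* $(H,v,v')$. The set of all solutions is the coset $hH_v$.

## 4. Algorithms

### 4.1. Model and Data Structures

We count exact arithmetic operations and comparisons on real numbers. We also allow the SVD, the roots of a densely given univariate polynomial, and the principal $k$-th root of a complex number, with $k$ given in binary. The last operation is needed to write down solutions: the equations $z_{i+1}=z_i^2$ and $z_n^2=\gamma z_1$ force $z_1^{2^n-1}=\gamma$. We use no rounding operation and no transcendental function.

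In this model, a first-order formula over the reals with a bounded number of variables can be decided in time polynomial in the number and degrees of its polynomials. Within the same bound, one can compute a point in each connected component of the set it defines [2]. A real number known to be a fraction with at most $B$ bits can be recovered as a fraction in time polynomial in $B$, by bisection and continued fractions.

**Definition 4.1.** A block group has *degree at most $\Delta$* if it is a union of connected components of a set defined by real polynomial equations of degree at most $\Delta$ in the block entries. It is stored as a basis of $\mathfrak h$ and a finite list $\Sigma$ with $H=\langle\Sigma\rangle H^0$.

A representation $\pi$ has *degree at most $\Delta$* if its entries are restrictions to $H$ of polynomials of that degree in the entries of $h$ and $\bar h$. It is given by procedures evaluating $\pi$ on $H$ and $d\pi$ on $\mathfrak h$.

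Products of groups $O(m_i)$ and $U(m_i)$ have degree at most two. Fix $\Delta\ge2$ bounding the degrees of the input group and representation. Every group constructed below arises by passing to open subgroups and adding equations of degree at most $2\Delta$. By the Milnor–Thom bound [13], each has at most $2^b$ components, where
$$b=\lceil 2m^2n\log_2(4\Delta)\rceil .$$

A representation can be split into irreducibles in polynomial time. Compute the commutant of $\pi(\Sigma)$ and $d\pi(\mathfrak h)$, diagonalize a nonscalar Hermitian element, and repeat on its eigenspaces. The same procedure on the adjoint representation finds the simple ideals. In particular, the map $\Psi$ of Proposition 2.7 can be constructed and evaluated in polynomial time.

We combine subproblems by two rules.

**Sum rule.** Let $R=R_1\oplus\dots\oplus R_t$ be a decomposition into invariant subspaces. Solve the problem for the components in $R_1$, obtaining $h$ and a stabilizer. Replace $H$ by this stabilizer and $v'$ by $h^{-1}v'$, and continue with $R_2$.

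**Union rule.** Let $K\subseteq H$ be a closed subgroup. Suppose we have finite lists $(x_a)$ and $(y_a)$ in $H$ such that all solutions lie in $\bigcup_a x_aK$, and $H_v\subseteq\bigcup_a y_aK$. The problems $(K,v,x_a^{-1}v')$ decide existence and supply a solution. Solve also $(K,v,v)$ and each $(K,v,y_a^{-1}v)$, obtaining $k_a$ when the latter is solvable. Then $H_v$ is the union of the cosets $y_ak_aK_v$. It has the Lie algebra of $K_v$, and we append the elements $y_ak_a$ to the generators of $K_v$.

### 4.2. The Orbit Problem

We treat one-dimensional representations first, then connected groups, and then the general case. Lemma 4.4 will keep the lists of generators short.

---

**Algorithm 1** `Character`.
*Input:* $H$, a character $\chi$ of degree at most $2\Delta$, and $\gamma\in\mathbb C$.
*Output:* An element $h$ with $\chi(h)=\gamma$ and the group $\ker\chi$, or "none".

1. If $|\gamma|\ne1$, return "none".
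2. If $d\chi\ne0$, find a homomorphism $\lambda:U(1)\to H$ with $\chi(\lambda(z))=z^k$ and $k>0$. Return $h=\lambda(\gamma^{1/k})$, the Lie algebra $\ker d\chi$, and the generators $\lambda(e^{2\pi i/k})$ and $\sigma\lambda(\chi(\sigma)^{-1/k})$ for $\sigma\in\Sigma$.
3. If $d\chi=0$, compute $M=|\chi(H)|$ and $\tau\in H$ with $\chi(\tau)=e^{2\pi i/M}$. If $\gamma^M\ne1$, return "none". Otherwise let $h$ be the appropriate power of $\tau$. Multiply each $\sigma\in\Sigma$ by a power of $\tau$ to obtain $\sigma'\in\ker\chi$. Return $h$, the Lie algebra $\mathfrak h$, and the generators $\tau^M$ and $\tau^a\sigma'\tau^{-a}$ for $0\le a\le b$.

---

**Lemma 4.2.** *Algorithm 1 is correct and runs in time polynomial in $n$, $\log\Delta$ and $|\Sigma|$.*

*Proof.* For step 2, diagonalize a maximal abelian subalgebra $\mathfrak t\subseteq\mathfrak h$ block by block. Let $D$ be the full diagonal torus in this basis. Then $D_0=\exp\mathfrak t$ is the identity component of $H\cap D$. It is therefore a component of the zero set in $D$ of Laurent polynomials of degree at most $2\Delta$.

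Group the monomials of each such polynomial by their restriction to $D_0$. By independence of characters, the coefficients in each group sum to zero. The polynomials thus vanish on the whole subgroup of $D$ on which the monomials in each group agree, and $D_0$ is the identity component of that subgroup. Hence $\mathfrak t$ is cut out by integer linear equations with coefficients at most $4\Delta$ in absolute value.

The reduced echelon basis of $\mathfrak t$ is therefore rational of polynomial bit length, and we can recover it. As $\mathfrak t$ contains the center of $\mathfrak h$, some basis vector is not killed by $d\chi$. An integer multiple of it defines $\lambda$, which we evaluate by repeated squaring. The exponent $k$ has polynomial bit length. Finally, $H^0=(\ker\chi)^0\lambda(U(1))$, so the listed data generate $\ker\chi$.

In step 3, each $\chi(\sigma)$ is a root of unity of order at most $2^b$. Repeated squaring and sign tests give $O(b)$ binary digits of its argument divided by $2\pi$, which determine this fraction. The extended Euclidean algorithm then gives $M$, $\tau$ and all the required exponents.

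Let $K_i$ be generated by $H^0$ and the elements $\tau^a\sigma'\tau^{-a}$ with $0\le a\le i$. Since $|H/H^0|\le 2^b$, we have $K_i=K_{i+1}$ for some $i\le b$. Then $\tau$ normalizes $K_i=K_b$. It follows that $H=K_b\langle\tau\rangle$ and $\ker\chi=K_b\langle\tau^M\rangle$. ∎

---

**Algorithm 2** `Connected`.
*Input:* $(H,v,v')$ in a representation $R$, with $H$ connected.
*Output:* The solution of $(H,v,v')$.

1. Suppose $\mathfrak sv=0$. If $\mathfrak sv'\ne0$, return "none". Otherwise split the subspace annihilated by $\mathfrak s$ into invariant lines, and finish by the sum rule and Algorithm 1.
2. Construct $\mathfrak a$, $\mathfrak b$ and $\Psi$ as in Proposition 2.7. Let $L$ be the connected subgroup with Lie algebra $\mathfrak a$, and let $P$ be the stabilizer of $\Psi(v)$ in $L$.
3. Find $s_0\in L$ with $s_0\Psi(v)=\Psi(v')$, or return "none".
4. Find $\mathfrak w$ for $P$ as in Lemma 2.6. Let $K$ be the identity component of the stabilizer of $\mathfrak w$ in $H$. Find a bounded list $(y_a)$ in $L$ with $P\subseteq\bigcup_a y_aK$.
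5. Apply the union rule with $K$, the $y_a$, and $x_a=s_0y_a$. Solve the subproblems recursively.

---

**Lemma 4.3.** *Algorithm 2 is correct. Its recursion tree has at most $C^{\dim d\pi(\mathfrak h)}$ nodes, and steps 2–4 take time polynomial in $n$ and $\dim R$.*

*Proof.* Every $h\in H$ is a product $sh'$, with $s\in L$ and $h'$ in the connected subgroup with Lie algebra $\mathfrak b$. That subgroup acts trivially on $W$ and lies in $K$. If $hv=v'$, then $s\Psi(v)=\Psi(v')$, so $s\in s_0P$ and $h\in\bigcup_a s_0y_aK$. The same argument with $v'=v$ gives $H_v\subseteq\bigcup_ay_aK$. Hence the union rule applies.

The subgroup $P$ is proper because $\mathfrak a\Psi(v)\neq0$. Since $\mathfrak w$ is not an ideal, $K$ has Lie algebra $\mathfrak a_1\oplus\mathfrak b$ with $\mathfrak a_1\subsetneq\mathfrak a$. We have $d\pi(\mathfrak h)=d\pi(\mathfrak a)\oplus d\pi(\mathfrak b)$, and $\mathfrak a$ acts faithfully. So each recursive call lowers $\dim d\pi(\mathfrak h)$. The branching is bounded, which gives the bound on the tree.

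To carry out steps 3 and 4, we parametrize $L$. For each of the finitely many types of $\mathfrak a$, fix a model of the simply connected compact group and circle homomorphisms $\lambda_1,\dots,\lambda_w$ such that
$$s(z)=\lambda_1(z_1)\cdots\lambda_w(z_w),\qquad z\in U(1)^w,$$
is surjective. These exist because generators of circles span the Lie algebra. A finite product of circles therefore contains a neighborhood of the identity, and a finite power of this neighborhood covers the group.

An isomorphism from the model Lie algebra to $\mathfrak a$ is found by solving a system of bounded size. We can then evaluate $s(z)$ in any given representation by diagonalizing the generators of the circles. By (1) of Section 2.2, the entries of $s(z)$ on $W$ are Laurent polynomials of degree at most $C\dim W$. On $\mathfrak a$ they have bounded degree.

Step 3 is now a system of polynomial size in boundedly many variables. For step 4, represent subspaces of $\mathfrak a$ by their orthogonal projections. We seek $\mathfrak w_1,\dots,\mathfrak w_{j(2m^2)}$, with $\mathfrak w=\mathfrak w_1$ not an ideal, such that for all $z$,
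$$s(z)\Psi(v)=\Psi(v)\quad\Longrightarrow\quad \operatorname{Ad}s(z)\,\mathfrak w\in\{\mathfrak w_1,\dots,\mathfrak w_{j(2m^2)}\}.$$
This formula has boundedly many variables and is satisfiable by Lemma 2.6.

The set of $z$ satisfying the right-hand condition has a description of bounded size. Take a bounded set of sample points meeting all its components, and let the $y_a$ be their images under $s$. Each component maps into a single coset of $K$, so the cosets $y_aK$ cover $P$. ∎

---

**Algorithm 3** `Orbit`.
*Input:* $(H,v,v')$ in a representation $R$ of dimension $r$.
*Output:* The solution of $(H,v,v')$.

1. If $v=0$, the problem is trivial. If $r=1$, finish by Algorithm 1.
2. If $R$ is reducible, split it into irreducibles and finish by the sum rule, recursively.
3. Split the traceless operators on $R$ into irreducibles under conjugation by $H$. Look for a summand on which $\mathfrak h$ acts trivially and $\Sigma$ generates a group of order at most $c$, the constant of Theorem 1. If one exists, let $N$ be the kernel of this action. Finish by the union rule over the cosets of $N$, recursively.
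4. Otherwise, solve $(H,vv^*,v'v'^*)$ by enumerating the $H^0$-orbits inside the $H$-orbit of $vv^*$, comparing them by Algorithm 2.
5. If step 4 returns $h$, then $h^{-1}v'=\gamma v$ for a scalar $\gamma$. Finish by Algorithm 1, applied to the character of $H_{vv^*}$ on $\mathbb Cv$.

---

Each construction of a group can lengthen the list of generators by a polynomial factor. We therefore apply the following lemma after every such construction. Its proof uses Algorithm 3 without pruning, so we give it after the analysis of that algorithm.

**Lemma 4.4 (Pruning).** *The list $\Sigma$ can be replaced by a list of at most $nb$ generators, in time polynomial in $n$, $\log\Delta$ and $|\Sigma|$.*

**Theorem 2.** *Fix $m$. Let $H$ be a block group with $n$ blocks and $\pi$ a representation of dimension $r$, both of degree at most $\Delta$. Algorithm 3 solves $(H,v,v')$ deterministically. The number of operations and of evaluations of $\pi$ and $d\pi$ is polynomial in $n$, $r$, $\log\Delta$ and $|\Sigma|$.*

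*Proof.* In step 3, the order of the finite image is tested by enumerating at most $c+1$ of its elements. This also gives coset representatives for $N$, and Schreier's lemma [18] gives generators. The group $N$ fixes a nonzero traceless operator, so it acts reducibly on $R$. By Clifford's theorem, $R$ splits under $N$ into $u\ge2$ irreducibles of equal dimension $r/u$.

Suppose step 3 finds no summand. If an open normal subgroup of index at most $c$ acted reducibly, its traceless commutant would be a nonzero $H$-invariant space on which $H$ acts through at most $c$ elements. Every decomposition into irreducibles would then contain a summand of the required kind. So Theorem 1 shows that $\mathfrak s$ acts irreducibly on $R$.

In particular, at most $\log_2r$ simple ideals act nontrivially. For each of them, choose a subgroup $H^{(i)}$ acting on it by inner automorphisms, as in the proof of Theorem 1. The intersection of these subgroups has index at most $j^{\log_2r}$. By Schur's lemma, each of its elements acts on $R$ as a scalar times an element of $\pi(S)$. Thus the $H$-orbit of $p=vv^*$ consists of at most $r^{\log_2j}$ orbits of $H^0$.

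Also, the image of $\mathfrak h$ on $\operatorname{End}R$ has dimension at most $m^2\log_2r$. By Lemmas 4.2–4.4, each call to Algorithm 2 in step 4 takes polynomial time.

Step 4 is then the usual orbit–stabilizer computation. Starting from $p$ and applying $\Sigma$, find representatives $h_1p,\dots,h_tp$ of the $H^0$-orbits, with $h_1=1$. For each $\sigma\in\Sigma$ and each $a$, Algorithm 2 supplies $a'$ and $x\in H^0$ with $\sigma h_ap=xh_{a'}p$. By Schreier's lemma, the elements $(xh_{a'})^{-1}\sigma h_a$ together with $(H^0)_p$ generate $H_p$. Comparing $v'v'^*$ with each $h_ap$ completes step 4, and step 5 fixes the remaining phase. This proves correctness.

Each call of Algorithm 3 does polynomial work outside its recursive calls. Let $t(r)$ bound the total number of calls. Steps 2 and 3 give, respectively,
$$t(r)\le1+\sum_a t(r_a),\qquad t(r)\le1+(2c+1)\big(1+u\,t(r/u)\big).$$
Here $\sum_a r_a=r$ has at least two terms, and $u\ge2$. Since $t(1)=1$, induction gives $t(r)\le r^C$. ∎

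*Proof of Lemma 4.4.* The correctness argument above does not use pruning. If $r\le m^2$, then Algorithm 3 and its subroutines construct only boundedly many groups. Hence, for $r\le m^2$, the algorithm takes polynomial time without any pruning.

Let $N_{i-1}\subseteq H$ consist of the elements that are trivial on the first $i-1$ blocks. Its Lie algebra is obtained by linear algebra. We maintain lists $\Sigma_i\subseteq N_{i-1}$, initially empty, and the groups $K_i=\langle\Sigma_i\rangle N_{i-1}^0$.

Process each $x\in\Sigma$ as follows. For $i=1,\dots,n$, ask whether some $h\in K_i$ has $h_i=x_i$. This is an orbit problem for left multiplication on $m_i\times m_i$ matrices, so it has dimension at most $m^2$. If such an $h$ exists, replace $x$ by $h^{-1}x$ and continue. Otherwise append $x$ to $\Sigma_i$ and go to the next generator.

Each insertion enlarges $K_i/N_{i-1}^0$, so $|\Sigma_i|\le b$. Every original generator is a product of elements of the final groups $K_i$. Therefore $\bigcup_i\Sigma_i$ and $H^0$ generate $H$. ∎

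### 4.3. Equivalence of Tensors

A tensor train lives in a space of exponential dimension. We avoid this space by matching one flattening at a time, each time working in a representation of the stabilizer found so far.

**Proposition 4.5.** *Let $H$ be a block group with representations $E_1,\dots,E_d$, all of degree at most $\Delta$. Let $T,T'\in E_1\otimes\dots\otimes E_d$ be given as trains. Then $(H,T,T')$ can be solved in time polynomial in the input size and $\log\Delta$.*

*Proof.* Assume $T,T'\ne0$. Let $Y_k\subseteq E_1\otimes\dots\otimes E_k$ be the column space of the flattening of $T$ that separates the first $k$ modes from the rest, and define $Y_k'$ from $T'$. Put $Y_0=Y_0'=\mathbb C$. Then $Y_{k+1}\subseteq Y_k\otimes E_{k+1}$, and $\dim Y_k$ is at most the bond dimension. Successive SVDs give orthonormal bases of these spaces, presented as trains [15]. Every solution maps $Y_k$ to $Y_k'$.

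Suppose inductively that $Y_k=Y'_k$ and that all solutions lie in a known group $H_k\supseteq H_T$ preserving $Y_k$. Then $H_k$ acts on $\operatorname{End}(Y_k\otimes E_{k+1})$. This representation has polynomial dimension and degree at most $2d\Delta$. It and its differential are evaluated by contracting trains.

Apply Theorem 2 to the orthogonal projections onto $Y_{k+1}$ and $Y'_{k+1}$. If there is no solution, the original problem has none. Otherwise let $H_{k+1}$ be the stabilizer, and replace $T'$ by $h^{-1}T'$ for the element $h$ found. This restores the inductive hypothesis. At the end, $T$ and $T'$ lie on the same line $Y_d$, and Algorithm 1 finishes the computation. ∎

**Theorem 3.** *Fix $m$. Let $T,T'$ be real or complex tensors given as trains, and suppose every mode of $T$ has multiplicity at most $m$. In deterministic time polynomial in the size of the trains, one can decide whether they are equivalent, find an equivalence if there is one, and compute the group of all equivalences of $T$ with itself.*

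*Proof.* Apply Lemma 2.3 in every mode. Then apply Proposition 4.5 to the product of the isometry groups of the resulting blocks. In the real case we complexify the representation and keep the orthogonal groups. The discarded kernels contribute their full isometry groups to the stabilizer. ∎

The hypothesis holds automatically when all $n_k\le m$. Thus local unitary equivalence of arbitrary matrix product states on qubits is decidable in time polynomial in the number of qubits and the bond dimension. Taking $E_k=\operatorname{End}(\mathbb C^{n_k})$ in Proposition 4.5 gives the same result for density operators and Hamiltonians presented as trains.

When a tensor is given by its entries, two modes can be left unrestricted.

**Theorem 4.** *Fix $m$. Let $T,T'$ be real or complex tensors of any degree, given by their entries. Suppose all but at most two modes of $T$ have multiplicity at most $m$. In deterministic polynomial time, one can decide whether $T$ and $T'$ are equivalent and find an equivalence if there is one.*

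*Proof.* We may assume $d\ge3$ and that the unrestricted modes are the last two, of sizes $p$ and $q$. Apply Lemma 2.3 to the other modes. This gives a block group $H$ acting on their tensor product $E$. Regard $T$ as a family of $p\times q$ slices $A_x$, indexed by a basis of $E$. Define $\tau_k(T)\in(E\otimes\bar E)^{\otimes k}$ by
$$\tau_k(T)_{x_1y_1\dots x_ky_k}=\operatorname{Tr}\big(A_{x_1}A_{y_1}^*\cdots A_{x_k}A_{y_k}^*\big).$$
This is a train of bond dimension at most $p\max(p,q)$. It is equivariant under $H$ and invariant under isometries of the last two modes.

We claim that $T$ and $T'$ differ by isometries of the last two modes if and only if $\tau_k(T)=\tau_k(T')$ for all $k\le2p^2$. This is a form of the Specht–Wiegmann criterion [19]; we include a constructive proof of the nontrivial direction.

Put $B_{xy}=A_xA_y^*$, and define $B'_{xy}$ likewise. The pairs $(B_{xy},B'_{xy})$ generate a unital algebra of dimension at most $2p^2$, which is spanned by words of length at most $2p^2$. It is closed under adjoints, hence semisimple. Its two representations on $\mathbb F^p$ have equal traces, so they are isomorphic.

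The polar part of any nonzero intertwiner is an intertwining isometry between subrepresentations. Repeating on their orthogonal complements yields an isometry $U$ with $UB_{xy}U^*=B'_{xy}$ for all $x,y$. Now stack the matrices $UA_x$ into one matrix with $q$ columns, and do the same with the $A'_x$. The two stacks have the same row Gram matrix, so they differ by an isometry on the right, which an SVD finds. This proves the claim.

Consequently, $T$ and $T'$ are equivalent exactly when some $h\in H$ satisfies $h\,\tau_k(T)=\tau_k(T')$ for all $k\le2p^2$. Impose these conditions one after another, using Proposition 4.5 and the sum rule. If $h$ exists, the construction above applied to $hT$ and $T'$ supplies the last two isometries. ∎

*Remark 4.6.* With three unrestricted modes, the problem contains equivalence of arbitrary tensors of degree three. By padding with zeros, the same is true if the multiplicities may grow like a positive power of the input size. Either extension would therefore solve graph isomorphism in this model [4].

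### 4.4. Identification of the Latent Variable Model

The same method applies when one isometry acts on all modes of several tensors.

**Corollary 4.7.** *Fix $m$. Let $T_1,\dots,T_t$ be symmetric tensors on $\mathbb R^\ell$, of degrees $d_1,\dots,d_t$. Suppose the matrix obtained by placing their first flattenings side by side has nonzero singular values of multiplicity at most $m$. Given symmetric tensors $T_1',\dots,T_t'$, one can compute in deterministic polynomial time the set of all $Q\in O(\ell)$ with $Q^{\otimes d_a}T_a=T'_a$ for every $a$.*

*Proof.* The proof of Lemma 2.3 applies to the concatenated flattenings and reduces $Q$ to a block group. Apply Theorem 2 to the direct sum of the tensor representations. ∎

Applied to $\mathbf M_2(X),\dots,\mathbf M_s(X)$ and equation (2), this solves the estimation task of Section 3 whenever the latent moments satisfy the multiplicity condition. If a solution exists, the output is one matrix $\Lambda_0$ and a group $K\subseteq O(\ell)$ such that the compatible matrices are exactly $\Lambda_0K$. The group $K$ is precisely the ambiguity that the given moments cannot remove.

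The corollary also contains the setting of [1]. For a graph with adjacency matrix $A$, take $T_1=\sum_i e_i^{\otimes3}$ and $T_2=A+\ell I$. The orthogonal maps fixing $T_1$ are the permutation matrices, and the multiplicities of the concatenated flattening are the eigenvalue multiplicities of $A$.

## 5. Conclusion

Ties of bounded size among the singular values of flattenings do not prevent efficient recovery of the orthogonal frames of a tensor. This holds in the worst case, for any degree, with two modes unrestricted, and for tensor trains when all modes have bounded multiplicity.

The results concern exact input and count operations in the model of Section 4.1. The exponent of the polynomial depends on $m$, and we have not tried to make it small. We prove no bound on bit complexity or on sensitivity to noise; both remain open.
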